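# Inverse Continuous-Time Linear Quadratic Regulator: From the Full Feedback Trajectory to a Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the inverse problem for the finite-horizon continuous-time linear quadratic regulator with $n$ states, $m$ inputs and known dynamics, when the optimal feedback matrix is known exactly but only at $N$ instants. If the state and terminal cost matrices are given, any samples of combined rank $m$ determine the control cost matrix, and a globally convergent iteration computes it. Under observability, one sample before the final time is then as informative as the full trajectory. We next let all three cost matrices be unknown, for any controllable system with independent inputs. These results hold for almost every positive definite cost and almost every choice of instants, up to the unavoidable scaling and shaping of the cost. For $m<n$, the running cost is locally determined exactly when $N\ge3$ and $m(N^2-N+1)>2n$, and one further sample determines it globally. Thus about $\sqrt{2n/m}$ samples suffice for the running cost. The entire cost requires at least $\lceil n/m\rceil$ samples, and for $n>4m$ this number determines it globally.

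## 1 Introduction

Inverse optimal control (IOC) asks which objective explains the observed behavior of a system. The question goes back to Kalman [1], and the linear quadratic regulator (LQR) remains its basic model. Here the unknowns are the state cost matrix $Q$, the control cost matrix $R$ and the terminal cost matrix $F$.

The discrete-time finite-horizon problem is treated in [2]. In continuous time, Jameson and Kreindler [3] found the algebraic conditions that an optimal feedback matrix $K(t)$ must satisfy, and Jean and Maslovskaya [4] studied uniqueness for fixed end points and costs with a cross term. For $R=I$, Li, Yao and Hu [5] described all pairs $(Q,F)$ that generate a given function $K$. Cao, Li, Zou and Hu [6] then allowed $R$ to be unknown. Their main theorem states that, given $Q$, $F$ and the full trajectory of $K$, the matrix $R$ is unique if and only if the rows of $K$ are linearly independent functions. They also express $R$ through $K(t_1)$ and the Riccati solution $P(t_1)$. Unless $t_1$ is the final time, however, they obtain $P(t_1)$ from the values of $K$ on a whole interval.

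More recently, Yu and Ni [7] treated unknown dynamics with $F$ a known multiple of $Q$. Their identifiability conditions involve the whole horizon, and sampling enters as an approximation error. Jin, Li and Fridovich-Keil [8] studied a discrete-time receding-horizon controller, which reveals a single gain. For unknown quadratic weights they give necessary dimension conditions and reduce uniqueness to a polynomial system. For general analytic models with $r$ parameters, Sontag [9] proved that $2r+1$ generic experiments are as informative as all experiments. This covers every parameter value, but for the LQR $r$ is of order $n^2$. To our knowledge, the number of samples of $K$ that the continuous-time problem needs has not been determined.

This paper makes three contributions. Firstly, we strengthen the main theorem of [6]. Given $Q$ and $F$, whenever the full trajectory determines $R$, at most $m$ suitable samples do. If $(Q,A)$ is observable, any single sample before the final time does. Secondly, with $Q$, $R$ and $F$ all unknown, we find the exact number of samples that determines the running cost locally, and show that one more determines it globally. Thirdly, we find the exact local number for the entire cost, and the exact global number when $n>4m$. The last two contributions hold for every controllable system with $\operatorname{rank}B=m$, for almost all costs and instants, and up to scaling and shaping.

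Section 2 states the problems. Sections 3, 4 and 5 treat the control cost, the running cost and the entire cost. Section 6 lists what remains open, and the appendices contain the rank computations.

*Notations*: $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ are the symmetric, positive semi-definite and positive definite $n\times n$ matrices. We write $[n]=\{1,\dots,n\}$, $\operatorname{null}(\cdot)$ for the null space, and $e_\alpha$ for the standard basis vectors.

## 2 Problem Formulation

The forward problem is
$$
\min_u\ x(t_f)^{T}Fx(t_f)+\int_{t_0}^{t_f}(x^TQx+u^TRu)\,dt\quad\text{s.t.}\quad \dot x=Ax+Bu,\quad x(t_0)=x_0,
$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. A triple $\theta=(Q,R,F)$ is *admissible* if $Q,F\in\mathbb S^n_+$ and $R\in\mathbb S^m_{++}$. The optimal cost from the state $x$ at time $t$ is then $x^TP(t)x$, and the optimal control is $u=K(t)x$, where $K=-R^{-1}B^TP$ and
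$$
-\dot P=A^TP+PA-PBR^{-1}B^TP+Q,\qquad P(t_f)=F. \tag{DRE}
$$
Let $\Phi(s,t)$ be the transition matrix of $A+BK(\cdot)$ from time $t$ to time $s$.

We are given $A$, $B$, the horizon, instants $\mathbf t=(t_1,\dots,t_N)\in[t_0,t_f]^N$, and the samples $K(t_1),\dots,K(t_N)$ generated by $\theta$. An admissible triple is *consistent* if it generates the same samples. Quantities belonging to a second triple carry a tilde.

**Problem 1** Recover $R$ from the samples when $Q$ and $F$ are known.

If no cost matrix is known, some ambiguity is unavoidable. For $c>0$ and $X\in\mathbb S^n$ with $XB=0$, the substitution
$$
(Q,R,F)\mapsto c\,(Q-A^TX-XA,\ R,\ F+X) \tag{1}
$$
replaces $P$ by $c(P+X)$ and leaves $K$ unchanged [5, 7]. We call triples related by this scaling and shaping *equivalent*, and use the same word for their *running costs* $(Q,R)$. Put
$$
\mathcal G=\{A^TX+XA: X\in\mathbb S^n,\ XB=0\}.
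$$
If $XB=0$ and $A^TX+XA=0$, then $XA^kB=(-A^T)^kXB=0$ for all $k$. Hence, when $(A,B)$ is controllable and $\operatorname{rank}B=m$, the dimension and codimension of $\mathcal G$ in $\mathbb S^n$ are
$$
g=\tfrac12(n-m)(n-m+1),\qquad d=nm-\tfrac12m(m-1).
$$

**Problem 2** From the samples alone, recover up to equivalence

- (2a) the running cost $(Q,R)$;
- (2b) the entire cost $(Q,R,F)$.

The running cost or entire cost is *globally determined* if it is the same, up to equivalence, for all consistent triples. It is *locally determined* if this holds for the consistent triples in some neighborhood of $\theta$.

"Almost every $(\theta,\mathbf t)$" refers to Lebesgue measure on $\Theta\times[t_0,t_f]^N$, where $\Theta=\mathbb S^n_{++}\times\mathbb S^m_{++}\times\mathbb S^n_{++}$. Competing triples always range over the whole admissible set.

## 3 Reconstruction of $R$

In this section $(A,B)$ is arbitrary and $Q,F\in\mathbb S^n_+$ are known. Since $K$ is unknown between the samples, $P(t_l)$ is a nonlinear function of the unknown $R$. For $S\in\mathbb S^m_{++}$, let $P_S$ solve (DRE) with $S$ in place of $R$, and define
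$$
H(S)=\sum_{l=1}^NB^TP_S(t_l)B,\qquad L=-\sum_{l=1}^NK(t_l)B .
$$
Let $\lambda(S)$ be the least $\lambda\ge1$ with $\lambda^{-1}R\preceq S\preceq\lambda R$. Measuring contraction in this way is an idea of Thompson [10].

**Theorem 3.1** *Suppose that $\operatorname{rank}[K(t_1),\dots,K(t_N)]=m$. Then $R$ is the only positive definite matrix that generates the samples, and even the only one that generates $L$. There is $\gamma\in[0,1)$ such that, for every $R_0\in\mathbb S^m_{++}$, the iteration*
$$
L^TR_{k+1}+R_{k+1}L=2H(R_k) \tag{2}
$$
*is well defined in $\mathbb S^m_{++}$ and satisfies $\lambda(R_k)-1\le\gamma^k(\lambda(R_0)-1)$.*

*Proof* Fix $v\in\mathbb R^m$ and consider the $N$ forward problems that start from the state $Bv$ at the times $t_l$. For a tuple of controls $u=(u_l)$ with states $(x_l)$, put
$$
J(u)=\sum_l\Big(x_l(t_f)^TFx_l(t_f)+\int_{t_l}^{t_f}x_l^TQx_l\,dt\Big),\qquad J_S(u)=\sum_l\int_{t_l}^{t_f}u_l^TSu_l\,dt .
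$$
Then $v^TH(S)v=\min_u\,(J(u)+J_S(u))$. Let $u^*$ be the minimizer for $S=R$, and set $a=J(u^*)$ and $c=J_R(u^*)$. Both are nonnegative quadratic forms in $v$.

Firstly, $a$ is positive definite. If $a=0$, then $Qx_l^*\equiv0$ and $Fx_l^*(t_f)=0$. The costate $p=Px_l^*$ solves $\dot p=-A^Tp-Qx_l^*$ with $p(t_f)=Fx^*_l(t_f)$, so it vanishes. Thus $K(t_l)^TRv=-P(t_l)Bv=0$ for all $l$, and the rank assumption gives $v=0$. Consequently $H(R)\succ0$ and
$$
\gamma:=\max_{v\ne0}\frac{c}{a+c}<1 .
$$

Secondly, let $\lambda=\lambda(S)$ and $\mu=1+\gamma(\lambda-1)$. Using $u^*$ as a trial control gives
$$
v^TH(S)v\le a+\lambda c\le\mu(a+c).
$$
For any $u$, first-order optimality of $u^*$ and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
a+c&=\sum_l\Big(x_l^*(t_f)^TFx_l(t_f)+\int_{t_l}^{t_f}(x_l^{*T}Qx_l+u_l^{*T}Ru_l)\,dt\Big)\\
&\le\sqrt{a+\lambda c}\,\sqrt{J(u)+\lambda^{-1}J_R(u)}\ \le\ \sqrt{\mu(a+c)}\,\sqrt{J(u)+J_S(u)} .
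\end{aligned}
$$
Minimizing over $u$ and combining the two bounds, we obtain
$$
\mu^{-1}H(R)\preceq H(S)\preceq\mu H(R). \tag{3}
$$

Finally, $L=R^{-1}H(R)$ has positive eigenvalues. Hence the equation $L^TZ+ZL=2Y$ has the unique solution $Z=2\int_0^\infty e^{-L^Ts}Ye^{-Ls}ds$. The map $Y\mapsto Z$ is linear, preserves the order, and sends $H(R)$ to $R$. Applying it to (3) with $S=R_k$ shows that $R_{k+1}\succ0$ and $\lambda(R_{k+1})-1\le\gamma(\lambda(R_k)-1)$.

If $\tilde R$ generates the same $L$, then $\tilde RL=H(\tilde R)=L^T\tilde R$, so $\tilde R$ is a fixed point of (2). Therefore $\lambda(\tilde R)=1$, that is, $\tilde R=R$. ∎

The next result compares the samples with the full trajectory used in [6].

**Corollary 3.2** *Let $Q$ and $F$ be known.*

1. *If the rows of $K$ are linearly independent over $[t_0,t_f]$, then at most $m$ suitably chosen samples determine $R$.*
2. *Suppose that $\operatorname{null}(F)$ contains the unobservable subspace $\mathcal N$ of $(Q,A)$, as it does when $(Q,A)$ is observable or $F=0$. For any $t_1\in[t_0,t_f)$ and $\tilde R\in\mathbb S^m_{++}$,*
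$$
\tilde K(t_1)=K(t_1)\iff(\tilde R-R)K(t_1)=0\iff\tilde K\equiv K .
$$
*In particular, $K(t_1)$ determines $R$ if and only if it has rank $m$.*

*Proof* In the first case the ranges of the matrices $K(t)$ together span $\mathbb R^m$. At most $m$ of them already do, and Theorem 3.1 applies.

In the second case, a state has zero optimal cost at a time $t<t_f$ exactly when it lies in $\mathcal N$. So the range of $B^TP_S(t)$ is $\mathcal U=B^T\mathcal N^\perp$ for all $S\succ0$ and $t<t_f$. The claim is trivial if $\mathcal U=\{0\}$. Otherwise, let the columns of $U$ be an orthonormal basis of $\mathcal U$.

Since $B^TP=UU^TB^TP$, the function $P$ also solves the Riccati equation of the system $(A,BU)$ with control cost matrix $(U^TR^{-1}U)^{-1}$. The feedback matrix of this problem is $U^TK$, which has full row rank at $t_1$. The same holds for $\tilde R$. If $\tilde K(t_1)=K(t_1)$, Theorem 3.1 applied to $(A,BU)$ gives $\tilde P\equiv P$. Hence $\tilde RK(t_1)=-B^TP(t_1)=RK(t_1)$.

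If $\tilde RK(t_1)=RK(t_1)$, then $\tilde R^{-1}$ and $R^{-1}$ agree on $\mathcal U$. So $P$ solves (DRE) for $\tilde R$, and $\tilde K\equiv K$. The remaining implication is trivial. If $w^TK(t_1)=0$ for some $w\neq0$, then $R+ww^T$ is a second solution, which proves the last claim. ∎

**Remark 3.3** A receding-horizon controller reveals only $K(t_0)$. Given $Q$, $F$ and the horizon, iteration (2) recovers $R$ from this one matrix whenever it has rank $m$.

## 4 Reconstruction of $Q$ and $R$

We turn to Problem (2a), in which $F$ is also unknown. Throughout this section $(A,B)$ is controllable and $\operatorname{rank}B=m$. Define
$$
N_*=\begin{cases}2,&m=n,\\ \min\{N\ge3:\ m(N^2-N+1)>2n\},&m<n.\end{cases}
$$
Thus $N_*=\sqrt{2n/m}+O(1)$. The analysis rests on the matrix
$$
V=[\Phi(t_f,t_1)B,\dots,\Phi(t_f,t_N)B]
$$
and on the linear map $\Lambda=(\Lambda_{lj})_{l<j}$ defined on $\mathbb S^n$ by
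$$
\Lambda_{lj}(Y)=\int_{t_l}^{t_j}B^T\Phi(s,t_l)^T\,Y\,\Phi(s,t_j)B\,ds .
$$
If $Y=A^TX+XA$ with $XB=0$, the integrand is the derivative of $B^T\Phi(s,t_l)^TX\Phi(s,t_j)B$, which vanishes at both end points. So $\mathcal G\subseteq\operatorname{null}(\Lambda)$.

**Proposition 4.1** *For almost every $(\theta,\mathbf t)$ the following statements hold.*

1. *$\operatorname{rank}V=\min\{n,Nm\}$.*
2. *If $N\ge N_*$, then $\operatorname{null}(\Lambda)=\mathcal G$.*
3. *If $N\ge2$, every consistent triple has $\tilde R=cR$ for some $c>0$.*

*Proof* See Appendix A. ∎

Fix $R$ and $\mathbf t$. Let $\mathcal D$ be the open set of pairs $(Q,F)\in\mathbb S^n\times\mathbb S^n$ for which (DRE) is solvable on $[t_0,t_f]$. It contains all positive semi-definite pairs and is invariant under (1) with $c=1$. On $\mathcal D$ the samples are described by the analytic map
$$
f(Q,F)=(P(t_1)B,\dots,P(t_N)B).
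$$

**Lemma 4.2** *Let $\kappa=\max\{n-Nm,0\}$ and $\rho=n(n+1)-g-\kappa(\kappa+1)/2$. At every point of $\mathcal D$:*

1. *$\operatorname{rank}Df\le\rho$. Equality holds if and only if $\operatorname{rank}V=\min\{n,Nm\}$ and every $(\delta Q,\delta F)\in\operatorname{null}(Df)$ has $\delta Q\in\mathcal G$.*
2. *Every $(\delta Q,\delta F)\in\operatorname{null}(Df)$ satisfies $\Lambda(\delta Q)=0$.*

*Proof* Linearizing (DRE) gives
$$
-\delta\dot P=(A+BK)^T\delta P+\delta P(A+BK)+\delta Q,\qquad\delta P(t_f)=\delta F. \tag{4}
$$
A direction $(-A^TX-XA,X)$ with $XB=0$ gives $\delta P\equiv X$, so it lies in $\operatorname{null}(Df)$. A direction $(0,\delta F)$ gives $\delta P(t)=\Phi(t_f,t)^T\delta F\,\Phi(t_f,t)$, so it lies in $\operatorname{null}(Df)$ exactly when $\delta F\,V=0$. The elements of $\operatorname{null}(Df)$ with $\delta Q\in\mathcal G$ therefore form a subspace of dimension $g+\kappa'(\kappa'+1)/2$, where $\kappa'=n-\operatorname{rank}V\ge\kappa$. This proves the first statement.

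By (4), the integrand of $\Lambda_{lj}(\delta Q)$ is the derivative of $-B^T\Phi(s,t_l)^T\delta P(s)\Phi(s,t_j)B$. This matrix vanishes at both end points when $\delta P(t_l)B=\delta P(t_j)B=0$, which proves the second statement. ∎

**Theorem 4.3** *Let $(A,B)$ be controllable with $\operatorname{rank}B=m$. For almost every $(\theta,\mathbf t)$:*

1. *If $N<N_*$, every neighborhood of $\theta$ contains a continuum of consistent triples with pairwise inequivalent running costs.*
2. *If $N\ge N_*$, the running cost is locally determined, and the running costs of all consistent triples fall into at most countably many equivalence classes.*
3. *If $N\ge N_*+1$, the running cost is globally determined.*

*Proof* Firstly, let $N<N_*$. The map $P\mapsto PB$ has rank $d$ on $\mathbb S^n$, so $\operatorname{rank}Df\le Nd$. Direct calculation gives
$$
Nd-\rho=\begin{cases}\frac m2\big(m(N^2-N+1)-1-2n\big),&Nm\le n,\\[2pt] (N-1)d-\frac12n(n+1),&Nm>n.\end{cases}
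$$
This number is negative:

- If $N\le2$ and $Nm\le n$, this is immediate from the first formula.
- If $N=2$ and $2m>n$, it equals $-g$, and $g>0$ because $N<N_*$ forces $m<n$.
- If $N\ge3$, then $2Nm<m(N^2-N+1)\le2n$, and the first formula applies.

So $\operatorname{rank}Df<\rho$ everywhere. By analyticity and Proposition 4.1, at almost every $(\theta,\mathbf t)$ the rank of $Df$ is locally constant and $V$ has maximal rank. Lemma 4.2 then provides a null direction with $\delta Q\notin\mathcal G$. By the constant rank theorem, this direction is tangent to a curve on which $f$ is constant. A short arc of the curve consists of positive definite pairs with distinct values of $Q$ modulo $\mathcal G$. This proves the first statement.

Secondly, let $N\ge N_*$. By Proposition 4.1 and Lemma 4.2, $\operatorname{rank}Df=\rho$ at almost every $(\theta,\mathbf t)$. Fix $(R,\mathbf t)$ such that this holds for almost every positive definite $(Q,F)$. Let $\Sigma\subset\mathcal D$ be the set where the rank is smaller than $\rho$.

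We use Sard's theorem in the following form [11, Theorem 3.4.3]: under a $C^\infty$ map, the image of the set where the rank is less than $\rho$ has zero $\rho$-dimensional Hausdorff measure. Near a point of rank $\rho$, the map $f$ is a submersion onto a $\rho$-dimensional submanifold, so $f^{-1}(f(\Sigma))$ is a null set there. Hence, for almost every positive definite $(Q,F)$, the whole fiber $f^{-1}(f(Q,F))$ avoids $\Sigma$.

Such a fiber is a submanifold with tangent spaces $\operatorname{null}(Df)$. By Lemma 4.2, the state cost matrix modulo $\mathcal G$ is locally constant on it, and so takes at most countably many values. By Proposition 4.1, every consistent triple lies in this fiber after scaling to $\tilde R=R$. The second statement follows by Fubini's theorem. The exceptional sets here and below are measurable, being projections of locally closed sets.

Thirdly, it suffices to treat $N=N_*+1$. Fix $\theta$ and $t_1,\dots,t_{N_*}$ for which Proposition 4.1 and the second statement hold. Let $(\tilde Q,R)$, with $\tilde Q-Q\notin\mathcal G$, represent one of the countably many wrong classes. We show that this class survives for only finitely many values of $t_N$.

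For $l\in[N_*]$, let the $n\times m$ matrices $x_l,p_l$ solve
$$
\dot x_l=Ax_l-BR^{-1}B^Tp_l,\quad \dot p_l=-A^Tp_l-\tilde Qx_l,\qquad x_l(t_l)=B,\quad p_l(t_l)=P(t_l)B,
$$
and put $\eta_l=p_l-Px_l$. These functions do not depend on the competing terminal cost.

Suppose that a triple in this class matches all $N$ samples. By (1) we may write it as $(\tilde Q,R,\tilde F)$ with $(\tilde Q,\tilde F)\in\mathcal D$. Since $\tilde P(t_l)B=P(t_l)B$, we have $p_l\equiv\tilde Px_l$. Since $B^T\tilde P(t_N)=B^TP(t_N)$, it follows that
$$
B^T\eta_l(t_N)=0,\qquad l\in[N_*].
$$
The functions $B^T\eta_l$ are analytic on a neighborhood of $[t_0,t_f]$. It remains to show that they are not all identically zero.

If they were, then $x_l=\Phi(\cdot,t_l)B$, and (DRE) would give
$$
\dot\eta_l=-(A+BK)^T\eta_l-(\tilde Q-Q)x_l,\qquad\eta_l(t_l)=0 .
$$
Variation of constants then yields $0=B^T\eta_l(t_j)=-\Lambda_{lj}(\tilde Q-Q)^T$ for all $l<j\le N_*$. By Proposition 4.1, $\tilde Q-Q\in\mathcal G$, a contradiction. Hence all but countably many values of $t_N$ eliminate every wrong class, and Fubini's theorem completes the proof. ∎

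**Remark 4.4** The square root appears because every *pair* of samples gives $m^2$ equations that do not involve $F$, while $Q$ modulo $\mathcal G$ has only $d\le nm$ parameters. The threshold does not depend on the controllability indices or on the length of the horizon.

## 5 Reconstruction of the Entire Cost

For Problem (2b) it remains to recover $F$. Its solution space can be described without any genericity assumption.

**Proposition 5.1** *Let $(A,B)$ and $\mathbf t$ be arbitrary, and suppose that (DRE) is solvable on $[t_0,t_f]$ for both $(Q,R,F)$ and $(Q,R,\tilde F)$. The two triples generate the same samples if and only if $(\tilde F-F)V=0$.*

*Proof* We use the classical formula for the difference of two Riccati solutions [12]. The matrix $\Delta=\tilde P-P$ satisfies $-\dot\Delta=(A+B\tilde K)^T\Delta+\Delta(A+BK)$. Hence
$$
\Delta(t_l)B=\tilde\Phi(t_f,t_l)^T(\tilde F-F)\,\Phi(t_f,t_l)B,
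$$
and $\tilde\Phi(t_f,t_l)$ is invertible. ∎

**Theorem 5.2** *Let $(A,B)$ be controllable with $\operatorname{rank}B=m$. Put $N^\circ=2$ if $m=n$, and $N^\circ=\max\{3,\lceil n/m\rceil\}$ if $m<n$.*

1. *If $N<\lceil n/m\rceil$, the entire cost is not locally determined for any admissible $\theta$ and any $\mathbf t$, even if $Q$ and $R$ are known.*
2. *For almost every $(\theta,\mathbf t)$, the entire cost is locally determined if and only if $N\ge N^\circ$.*
3. *For almost every $(\theta,\mathbf t)$, it is globally determined if $N\ge\max\{N_*+1,\lceil n/m\rceil\}$. This number is at most $N^\circ+1$.*

*In particular, for $n>4m$ the least number of samples that almost always determines the entire cost globally is exactly $\lceil n/m\rceil$.*

*Proof* If $Nm<n$, choose $v\ne0$ with $v^TV=0$. By Proposition 5.1, the triples $(Q,R,F+\varepsilon vv^T)$, $\varepsilon\ge0$, are consistent. They are pairwise inequivalent, since (1) fixes $(Q,R)$ only for $c=1$ and $X=0$. This proves the first statement.

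If $Nm\ge n$, then $\operatorname{rank}V=n$ almost everywhere. A consistent triple whose running cost is equivalent to $(Q,R)$ is equivalent to some $(Q,R,\tilde F)$, and Proposition 5.1 gives $\tilde F=F$. By Theorem 4.3, the local threshold is therefore $\max\{N_*,\lceil n/m\rceil\}$, and the stated global bound holds.

The local threshold equals $N^\circ$. This is clear for $m=n$. For $m<n$ we have $3\le N_*\le N^\circ$, because $N=N^\circ$ satisfies $m(N^2-N+1)>2Nm\ge2n$.

Finally, let $k=\lceil n/m\rceil\ge5$ and $N=k-1$. Then $N^2-N+1=k^2-3k+3>2k\ge2n/m$, so $N_*+1\le k$. ∎

**Remark 5.3** Consider any controllable single-input system with $100$ states, and a generic cost and generic instants. Fourteen samples leave a continuum of running costs, fifteen determine the running cost locally, and sixteen determine it globally. The entire cost needs exactly one hundred.

## 6 Conclusions and Future Work

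The full feedback trajectory in the main theorem of [6] can be replaced by at most $m$ samples, and under observability by one. For controllable systems with independent inputs, and for almost all costs and instants, the running cost needs $\sqrt{2n/m}+O(1)$ samples and the entire cost needs $n/m+O(1)$. Both local thresholds are exact, and so is the global threshold for the entire cost when $n>4m$.

Where our global bound exceeds the local threshold by one, we have not decided whether the extra sample is needed. The generic results do not cover prescribed patterns such as equally spaced instants, and they give no conditioning estimates for noisy samples.

## Appendix A Proof of Proposition 4.1

We need an interpolation result. For integers $0\le\sigma_1<\dots<\sigma_m$, let $b(z)=(z^{\sigma_1},\dots,z^{\sigma_m})^T$. Let $\mathcal M$ be the space of matrix functions
$$
M(\xi)=\Omega+\sum_{l<j}\Big(\frac{\xi_j}{\xi_l}C_{lj}-\frac{\xi_l}{\xi_j}C_{lj}^T\Big),\qquad\xi\in(0,\infty)^N,
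$$
where $\Omega$ is skew-symmetric and the $C_{lj}\in\mathbb R^{m\times m}$ are arbitrary.

**Lemma A.1** *If $N\ge N_*$, there are $z_i\in\mathbb R$ and $\xi^i\in(0,\infty)^N$, $i\in[n]$, such that $M\mapsto(M(\xi^i)b(z_i))_{i\in[n]}$ maps $\mathcal M$ onto $\mathbb R^{nm}$.*

The lemma is proved in Appendix B. Each statement of Proposition 4.1 will follow once a matrix depending analytically on $(\theta,\mathbf t)$ has its largest possible rank. A nonzero analytic function on a connected open set vanishes only on a null set, so one example suffices for each statement.

*The third statement.* As in [3], a consistent $\tilde R$ makes $\tilde RK(t_l)B$ symmetric for $l=1,2$. These linear equations on $\mathbb S^m$ always have the solution $R$. We need one example in which all solutions are multiples of $R$.

Take $R=I$, and $F\succ0$ such that $B^TFB$ is diagonal with distinct entries. The matrix $-B^T\dot P(t_f)B$ is $B^TQB$ plus terms independent of $Q$, so some $Q\succ0$ makes all its off-diagonal entries nonzero. Take $t_1=t_f$ and $t_2<t_f$ close to it. A solution $\tilde R$ commutes with $B^TFB$, so it is diagonal. It also commutes with $B^TP(t_2)B$, whose off-diagonal entries are nonzero, so it is scalar.

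*Reduction to constant feedback.* For the first two statements we must attain $\operatorname{rank}V=\min\{n,Nm\}$ and $\operatorname{rank}\Lambda=d$. Consider the open set of positive definite pairs $(F,R)$ with
$$
Q:=FBR^{-1}B^TF-A^TF-FA\succ0 .
$$
These triples have $P\equiv F$. By controllability, the algebraic Riccati equation with identity weights provides a point $(F,I)$ of this set. After a perturbation, $B^TFB$ has distinct eigenvalues.

At this point the derivative of $(F,R)\mapsto R^{-1}B^TF$ is $B^T\delta F-\delta R\,B^TF$. The first term ranges over all $Z\in\mathbb R^{m\times n}$ with $ZB$ symmetric. The skew-symmetric part of $\delta R\,B^TFB$ is arbitrary, as one sees by diagonalizing $B^TFB$. So the derivative is onto, and the constant feedback matrices generated by $\Theta$ include a nonempty open set.

For a constant feedback $K_0$ we have $\Phi(s,t)=e^{(A+BK_0)(s-t)}$, so $V$ and $\Lambda$ are entire functions of $(K_0,\mathbf t)$. It therefore suffices to attain each rank at some $(K_0,\mathbf t)\in\mathbb R^{m\times n}\times\mathbb R^N$, whether or not $K_0$ is optimal.

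*Reduction to a diagonal system.* Let $1\le\nu_1\le\dots\le\nu_m$ be the controllability indices, so that
$$
\operatorname{rank}[B,\dots,A^{j-1}B]=\sum_\alpha\min\{j,\nu_\alpha\}.
$$
Put $\sigma_\alpha=\nu_1+\dots+\nu_{\alpha-1}$. For distinct positive $a_1,\dots,a_n$, let $A_a=\operatorname{diag}(a_i)$ and let $B_a$ have the rows $b(a_i)^T$.

For $j\le\nu_m$, the columns of $[B_a,\dots,A_a^{j-1}B_a]$ are the values at the $a_i$ of exactly $\sum_\alpha\min\{j,\nu_\alpha\}$ distinct monomials, all of degree less than $n$. This number is therefore the rank. By Brunovský's theorem [13], controllable pairs with the same sequence of ranks are related by feedback and invertible changes of state and input coordinates. Coordinate changes preserve the ranks of $V$ and $\Lambda$. We may thus assume $A+BK_0=A_a$ and $B=B_a$, with the $a_i$ at our disposal.

Put $\xi^i_l=e^{a_it_l}$. In testing a rank, the $a_i$ and $\xi^i_l$ may be treated as independent variables. Indeed, let $h(a,\xi)$ be a nonzero polynomial in the $a_i$ and $(\xi^i_l)^{\pm1}$. Choose positive, rationally independent $a_i$ with $h(a,\cdot)\ne0$. After substituting $\xi^i_l=e^{a_it_l}$, distinct monomials become exponentials in $\mathbf t$ with distinct exponent vectors. So the result is not identically zero.

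*The first statement.* Up to a nonzero factor, row $i$ of $V$ is $\big(b(a_i)^T/\xi^i_l\big)_{l\in[N]}$. The $Nm$ functions $z^{\sigma_\alpha}/\xi_l$ are linearly independent, so their values at $n$ suitable points have rank $\min\{n,Nm\}$.

*The second statement.* By Lemma A.1, we can choose $a$ and $\mathbf t$ so that $M\mapsto(M(\xi^i)b(a_i))_i$ is onto. Let $\Lambda(Y)=0$, and write $Y=A_aZ+ZA_a$ with $Z\in\mathbb S^n$. Let $w_i^T$ be the rows of $ZB_a$. Integration gives
$$
\Lambda_{lj}(Y)=\sum_i\Big(\frac{\xi^i_j}{\xi^i_l}\,b(a_i)w_i^T-\frac{\xi^i_l}{\xi^i_j}\,w_i\,b(a_i)^T\Big).
$$
Hence, for every $M\in\mathcal M$,
$$
\sum_iw_i^TM(\xi^i)b(a_i)=\operatorname{tr}(\Omega B_a^TZB_a)+\sum_{l<j}\operatorname{tr}\big(C_{lj}\Lambda_{lj}(Y)\big)=0 .
$$
Surjectivity forces $w_i=0$ for all $i$, that is, $ZB_a=0$. So $\dim\operatorname{null}(\Lambda)\le g$, and $\operatorname{rank}\Lambda=d$. ∎

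## Appendix B Proof of Lemma A.1

If $N=2$, then $n=m$. For $\xi_1\ne\xi_2$ the matrix $M(\xi)$ is arbitrary, and we use this one $\xi$ with $m$ independent vectors $b(z_i)$.

Let $N\ge3$, $E=N(N-1)/2$ and $r=\lfloor(m-1)/2\rfloor$. The hypothesis gives $n\le Em+r$. Deleting points preserves surjectivity, so we take $n=Em+r$.

We argue by specialization, as is customary in polynomial interpolation [14]. Surjectivity is an open condition, and is unaffected by rescaling any of the $n$ components. It is also unaffected by applying one invertible matrix $G$ to all the vectors $b(z_i)$, because $M\mapsto G^TMG$ preserves $\mathcal M$. We may therefore pass to limits after such operations.

*Step 1: the vectors.* Put $T_k=\{2k-1,2k,2k+1\}$ for $k\in[r]$. Call $\alpha\in[m]$ a corner if $\alpha$ is odd or $\alpha=m$. Let $\varphi$ be a convex piecewise linear function on $\mathbb R$ whose break points are exactly the $\sigma_\alpha$ with $\alpha$ a corner, and let $G_\varepsilon=\operatorname{diag}(\varepsilon^{\varphi(\sigma_\alpha)})$.

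For $\zeta>0$ and $s\in\mathbb R$, the entries of $G_\varepsilon b(\zeta\varepsilon^{-s})$ are $\zeta^{\sigma_\alpha}\varepsilon^{\varphi(\sigma_\alpha)-s\sigma_\alpha}$. After rescaling, only the entries with the smallest exponent survive as $\varepsilon\downarrow0$. Suitable slopes $s$ give the limit $e_\alpha$ for every corner $\alpha$, and the limits
$$
v^k(\zeta)=\sum_{\alpha\in T_k}\zeta^{\sigma_\alpha}e_\alpha,\qquad k\in[r].
$$
Change the basis by replacing each $e_{2k}$, $k\in[r]$, with $v^k(1)$. In the new coordinates we have available all the standard basis vectors, and the vectors $c^k=v^k(2)$, whose support is exactly $T_k$.

*Step 2: the first $(E-1)m$ points.* Using one $\xi$ with all $m$ basis vectors evaluates the whole matrix $M(\xi)$. For $\xi_l=\varepsilon$, $\xi_j=\varepsilon^{-1}$ and all other coordinates equal to $1$, we have $\varepsilon^2M(\xi)\to C_{lj}$. We use $E-2$ such groups to evaluate all $C_{lj}$ except $C_{12}$ and $C_{13}$. One more group, with $\xi=(\varepsilon,1,\dots,1)$, evaluates $\sum_jC_{1j}$.

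These $E-1$ matrices can be prescribed independently. It remains to find $m+r$ points that give a surjection on the subspace where they all vanish. With $x=\xi_2/\xi_1$ and $y=\xi_3/\xi_1$, this subspace consists of the functions
$$
M=\Omega+(x-y)C+\frac{x-y}{xy}\,C^T .
$$
Write $C=S+\Omega'$ with $S$ symmetric and $\Omega'$ skew-symmetric. For $x\ne y$, rescaling gives
$$
M(p)=S+p'\Omega+p''\Omega',\qquad p=(p',p'')=\Big(\frac{xy}{(x-y)(xy+1)},\ \frac{xy-1}{xy+1}\Big).
$$
These points $p$ fill an open subset of $\mathbb R^2$. Minors are polynomial in the points, so we may choose them anywhere in $\mathbb R^2$. The diagonal entries of $M(p)$ are arbitrary constants, the entries $M_{\alpha\beta}$ with $\alpha<\beta$ are arbitrary affine functions, and $M_{\beta\alpha}(p)=M_{\alpha\beta}(-p)$.

*Step 3: the next $m$ points.* Choose distinct $p_1,\dots,p_m$ on an open half of the unit circle. The vectors $M(p_\beta)e_\beta$ consist of the diagonal entries and of the values of each $M_{\alpha\beta}$, $\alpha<\beta$, at the two distinct points $p_\beta$ and $-p_\alpha$. So they can be prescribed independently. They all vanish exactly when
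$$
M_{\alpha\alpha}=0,\qquad M_{\alpha\beta}=\omega_{\alpha\beta}\,\ell_{\alpha\beta},\qquad\omega_{\alpha\beta}=\omega_{\beta\alpha}\quad(\alpha\ne\beta).
$$
Here $\ell_{\alpha\beta}$ is the affine function that vanishes at $p_\beta$ and $-p_\alpha$ and equals $1$ at the origin.

*Step 4: the last $r$ points.* We use the vectors $c^k$ at points $q_k\in\mathbb R^2$. We must show that the linear forms in $\omega$
$$
y_{k,\alpha}=\sum_{\beta\in T_k\setminus\{\alpha\}}\omega_{\alpha\beta}\,\ell_{\alpha\beta}(q_k)\,c^k_\beta,\qquad k\in[r],\ \alpha\in[m],
$$
are independent for suitable $q_k$. We partition them into blocks, each with its own unknowns.

(a) For each $k$, take the three forms $y_{k,\alpha}$ with $\alpha\in T_k$, and the three unknowns with both indices in $T_k$. No other unknown occurs in these forms. At $q_k=0$ the determinant is $\pm2\prod_{\beta\in T_k}c^k_\beta\ne0$.

(b) For $k<k'$, let $\{\alpha,\alpha'\}=\{2k-1,2k\}$ and $\{\beta,\beta'\}=\{2k',2k'+1\}$. Take the forms $y_{k,\beta},y_{k,\beta'},y_{k',\alpha},y_{k',\alpha'}$ and the unknowns $\omega_{\alpha\beta},\omega_{\alpha\beta'},\omega_{\alpha'\beta},\omega_{\alpha'\beta'}$. Up to a nonzero constant, the determinant is
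$$
(\ell_{\beta\alpha}\ell_{\beta'\alpha'})(q_k)\,(\ell_{\alpha\beta'}\ell_{\alpha'\beta})(q_{k'})-(\ell_{\beta\alpha'}\ell_{\beta'\alpha})(q_k)\,(\ell_{\alpha\beta}\ell_{\alpha'\beta'})(q_{k'}).
$$
Different chords of a circle lie on different lines, so $\ell_{\beta\alpha}(q_k)$ divides the first term but not the second. The determinant is therefore a nonzero polynomial. The other unknowns in these four forms belong to the blocks $(k+1,k')$ and $(k,k'-1)$, where a pair of equal indices means a block of type (a).

(c) If $m$ is even, the forms $y_{k,m}$ remain. The unknown $\omega_{m,2k}$ occurs in $y_{k,m}$ only, with the coefficient $\ell_{m,2k}(q_k)c^k_{2k}$, which is a nonzero polynomial.

Order the blocks of types (a) and (b) by increasing $k'-k$, and put those of type (c) last. The resulting square matrix is block triangular, and every diagonal block has a determinant that is a nonzero polynomial in $q_1,\dots,q_r$. It is invertible for a generic choice of these points. ∎
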